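# Sharp Hölder Thresholds for the Adaptive Forward-Reflected-Backward Algorithm for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denisov and Semenov proved weak convergence of an adaptive forward-reflected-backward algorithm for monotone Lipschitz variational inequalities in a 2-uniformly convex, uniformly smooth Banach space with a sequentially weakly continuous duality mapping. We extend their theorem to non-Lipschitz operators without changing the algorithm. Assume that the problem is solvable and that the operator is monotone and grows at most linearly. Assume also that, on bounded sets, the moduli of continuity $\omega$ of the operator and $\sigma$ of the duality mapping satisfy $\omega(t)=O(\sqrt t)$ and $\omega(t)\sigma(t)=o(t)$. Then the iterates converge to a solution weakly in Hilbert spaces, and strongly for operators of class $(S)_+$, in particular in finite dimension. If the duality mapping is sequentially weakly continuous, the iterates of least residual converge weakly, and so does the whole sequence when the operator is potential or Lipschitz on bounded sets.

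Counterexamples show that the admissible Hölder exponents are exactly $\nu\ge 1/2$ in Hilbert spaces, and exactly those with $\nu\ge1/2$ and $\nu>2-p$ in $\ell_p^N$, where $1<p\le2$ and $2\le N<\infty$. A modified step rule, also free of line search, covers all uniformly continuous monotone operators in Hilbert spaces.

**Keywords**

Variational inequality, monotone operator, Hölder continuity, forward-reflected-backward algorithm, adaptive step size, 2-uniformly convex Banach space

## 1. Introduction

Variational inequalities give a common form to obstacle problems, equilibrium models and saddle point problems [2, 3]. In a Hilbert space the problem reads
$$\text{find } x\in C:\quad (Ax,y-x)\ge0\quad\forall y\in C,$$
with $C$ closed and convex and $A$ monotone. The classical explicit methods are due to Korpelevich [4], Popov [5] and Tseng [6]. Each needs two projections or two values of $A$ per iteration. The forward-reflected-backward algorithm of Malitsky and Tam [7],
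$$x_{n+1}=P_C\big(x_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big),$$
needs one of each.

Denisov and Semenov [1] carried this algorithm over to 2-uniformly convex, uniformly smooth Banach spaces, with the step rule
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \tau\frac{\|x_{n+1}-x_n\|}{\|Ax_{n+1}-Ax_n\|_*}\Big\}.$$
Their Theorem 1 gives weak convergence when $A$ is monotone and Lipschitz, a solution exists, and the duality mapping is sequentially weakly continuous. The rule does not use the Lipschitz constant, but the proof does: it needs $\inf\lambda_n>0$. Lipschitz continuity is also assumed in later work on inclusions with Bregman distances [8], on strongly convergent anchored variants [9], and on linear convergence in Banach spaces [10].

Less regular operators have been treated by changing the method. Line searches are used in [6, 7] and, for the forward-reflected-backward iteration beyond local Lipschitz continuity, in [11]. Without a line search, locally Lipschitz operators are covered by the golden ratio algorithm [12] and by the recent method of Ou, Themelis and Latafat [13], which adapts the reflection coefficient as well as the step. Adaptive schemes for non-Lipschitz operators with two operator values per iteration are studied in [14, 15]. The result closest in spirit to ours is [16], where adaptive proximal gradient methods for convex minimization are shown to converge, unmodified, for locally Hölder gradients.

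This paper determines how far the algorithm of [1] itself reaches. Theorem 1 contains the theorem of [1] and applies to operators that are not locally Lipschitz, for which the steps may tend to zero. Its hypothesis trades smoothness of the operator against smoothness of the space. Theorem 2 weakens the continuity requirement further for a modified rule. Section 6 shows that the thresholds in Theorem 1 are exact in Hilbert spaces and in $\ell_p^N$.

The proof rests on two observations. The basic energy can increase only when the step drops by a fixed factor, so these increases are summable. And if the steps tend to zero, the residual tends to zero along the iterations at which they decrease.

## 2. Preliminaries

Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space, and $\|\cdot\|_*$ is the norm of $E^*$. The normalized duality mapping $J$ is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$. The space $E$ is reflexive, and $J:E\to E^*$ is a strictly monotone bijection, uniformly continuous on bounded sets. Alber's functional [17]
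$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$$
satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(z,y)=\phi(z,x)+\phi(x,y)+2\langle Jx-Jy,z-x\rangle. \tag{1}$$
Taking $z=y$ gives
$$\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle. \tag{2}$$

**Lemma 1** ([18]). There is $\mu\ge1$ such that $\|x-y\|^2\le\mu\,\phi(x,y)$ for all $x,y\in E$.

We fix such a $\mu$. In a Hilbert space one can take $\mu=1$. For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2** ([17]). A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle Jz-Jx,y-z\rangle\ge0$ for all $y\in C$.

**Lemma 3.** If $\beta\ge0$ and $\langle Jx-Jy,x-y\rangle\le\beta\|x-y\|$, then $\|x-y\|\le\mu\beta$ and $\phi(x,y)\le\mu\beta^2$.

**Proof.** Put $d=\|x-y\|$. By (2) and Lemma 1, $d^2/\mu\le\phi(x,y)\le2\beta d-d^2/\mu\le\mu\beta^2$. Both claims follow. ■

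For $1<p\le2$, the space $E$ is *$p$-uniformly smooth* if its modulus of smoothness is $O(t^p)$. In that case $J$ is Hölder continuous with exponent $p-1$ on bounded sets [19]. For $1<p\le 2$, the spaces $L_p$, $\ell_p$ and $\ell_p^N$ are 2-uniformly convex and $p$-uniformly smooth. Hilbert spaces are 2-uniformly smooth.

**Lemma 4.** If $E$ is $p$-uniformly smooth, then on every bounded set $\|Jx-Jy\|_*\le c\,\phi(x,y)^{1-1/p}$ for some constant $c$.

**Proof.** Let $x\ne y$, $t=\phi(x,y)^{1/p}$ and $\|v\|=1$. By (2) and the Hölder continuity of $J$, we have $\phi(x-tv,x)\le c't^p$. Identity (1) with $z=x-tv$ gives $2t\langle Jx-Jy,v\rangle\le(c'+1)t^p$. Take the supremum over $v$. ■

An operator $A$ is *of class $(S)_+$* on $C$ if the conditions $y_k\in C$, $y_k\rightharpoonup y$ and $\limsup\langle Ay_k,y_k-y\rangle\le0$ imply $y_k\to y$. This is automatic when $\dim E<\infty$ or $C$ is compact. We call $A$ *potential* on $C$ if some $f:C\to\mathbb R$ satisfies $f(y)\ge f(x)+\langle Ax,y-x\rangle$ for all $x,y\in C$.

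## 3. Algorithm

Let $C\subseteq E$ and $A:E\to E^*$. We study the problem
$$\text{find } x\in C:\quad\langle Ax,y-x\rangle\ge0\quad\forall y\in C, \tag{3}$$
and write $S$ for its solution set. The following is Algorithm 1 of [1].

**Algorithm 1.**

**Initialization.** Take $x_0,x_1\in E$, $\lambda_0,\lambda_1>0$ and $\tau\in(0,\frac1{2\mu})$. For $n=1,2,\dots$ perform two steps.

1. Compute
$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big).$$
2. If $Ax_{n+1}=Ax_n$, put $\lambda_{n+1}=\lambda_n$. Otherwise put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \tau\frac{\|x_{n+1}-x_n\|}{\|Ax_{n+1}-Ax_n\|_*}\Big\}.$$

We omit the stopping test $x_{n-1}=x_n=x_{n+1}$, since the sequence stays at a solution once it holds.

For $R>0$, let $\omega_R(t)$ be the supremum of $\|Ax-Ay\|_*$ over $x,y\in C$ with $\|x\|,\|y\|\le R$ and $\|x-y\|\le t$. Define $\sigma_R(t)$ in the same way for $J$ on $E$. Our assumptions are as follows.

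- **(A1)** $C$ is closed and convex, $A$ is monotone on $C$, and $S\neq\varnothing$.
- **(A2)** For every $R>0$, $\ \omega_R(t)=O(\sqrt t)$ and $\omega_R(t)\sigma_R(t)=o(t)$ as $t\downarrow0$.
- **(A3)** $\|Ax\|_*\le K(1+\|x\|)^s$ on $C$ for some $K$, where either $s=1$, or $s=2$ and $\tau\le\frac1{10}\mu^{-3/2}$.

**Remark 1.** A Lipschitz operator satisfies (A2), because $\sigma_R(t)\to0$, and it satisfies (A3) with $s=1$. In a $p$-uniformly smooth space, (A2) holds if $A$ is Hölder on bounded subsets of $C$ with an exponent $\nu$ such that $\nu\ge1/2$ and $\nu>2-p$.

For $n\ge1$ we use the notation
$$d_n=\|x_n-x_{n-1}\|,\qquad \phi_n=\phi(x_n,x_{n-1}),\qquad e_n=\|Ax_n-Ax_{n-1}\|_*,$$
$$b_n=\lambda_{n-1}e_n,\qquad q_n=\lambda_{n-1}/\lambda_n,\qquad\theta=2\mu\tau\in(0,1).$$
The steps $\lambda_1,\lambda_2,\dots$ are positive and non-increasing. Since $\lambda_{n+1}e_{n+1}\le\tau d_{n+1}$, Lemma 1 gives
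$$2\mu b_{n+1}^2\le\tfrac12\theta^2q_{n+1}^2\phi_{n+1}. \tag{4}$$
By Lemma 2, the point $x_{n+1}\in C$ is characterized by
$$\langle Jx_{n+1}-Jx_n+\lambda_nAx_n+\lambda_{n-1}(Ax_n-Ax_{n-1}),\,y-x_{n+1}\rangle\ge0\quad\forall y\in C. \tag{5}$$

Define
$$\xi_n=Jx_n-\lambda_{n-1}(Ax_n-Ax_{n-1}),\qquad r_{n+1}=\frac{\xi_n-\xi_{n+1}}{\lambda_n}.$$
In Hilbert spaces, $\xi_n$ is the variable that links the method to Tseng's scheme (see [21]). The functional in (5) equals $\lambda_n(Ax_{n+1}-r_{n+1})$. Together with monotonicity, this gives
$$\langle Ay,x_n-y\rangle\le\langle Ax_n,x_n-y\rangle\le\langle r_n,x_n-y\rangle\qquad\forall y\in C,\ n\ge2. \tag{6}$$
Thus $r_n$ is a computable residual, and $r_n=0$ implies $x_n\in S$. The *iterate of least residual* is $\hat x_n=x_{m(n)}$, where $m(n)$ is the first index minimizing $\|r_j\|_*$ over $2\le j\le n$.

## 4. Main inequality

For $z\in S$ put $h_n=\langle Ax_n,x_n-z\rangle$ and
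$$a_n=\phi(z,x_n)+2\lambda_{n-1}\langle Ax_n-Ax_{n-1},z-x_n\rangle+2\mu b_n^2.$$
By monotonicity, $h_n\ge0$ for $n\ge2$. The next lemma is a variant of the inequalities in [7] and [1, Lemma 4]. The last term of $a_n$ is chosen so that $a_n$ stays nonnegative however sharply the step drops.

**Lemma 5.** Under (A1), for any positive steps and all $n\ge1$,
$$a_{n+1}+2\lambda_nh_{n+1}\le a_n-\tfrac12\phi_{n+1}+2\mu b_{n+1}^2, \tag{7}$$
$$a_n\ge\max\{\tfrac12\phi(z,x_n),\ \mu b_n^2\}. \tag{8}$$

**Proof.** Take $y=z$ in (5) and use (1):
$$\phi(z,x_{n+1})+\phi_{n+1}\le\phi(z,x_n)+2\lambda_n\langle Ax_n,z-x_{n+1}\rangle+2\lambda_{n-1}\langle Ax_n-Ax_{n-1},z-x_{n+1}\rangle.$$
Here
$$\langle Ax_n,z-x_{n+1}\rangle=-h_{n+1}-\langle Ax_{n+1}-Ax_n,z-x_{n+1}\rangle.$$
In the last term of the inequality write $z-x_{n+1}=(z-x_n)+(x_n-x_{n+1})$ and estimate
$$2\lambda_{n-1}\langle Ax_n-Ax_{n-1},x_n-x_{n+1}\rangle\le2b_nd_{n+1}\le2\mu b_n^2+\tfrac12\phi_{n+1}.$$
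Adding $2\mu b_{n+1}^2$ to both sides gives (7).

With $\alpha=\sqrt{\phi(z,x_n)}$ and $\beta=\sqrt\mu\,b_n$, Lemma 1 gives
$$a_n\ge\alpha^2-2\alpha\beta+2\beta^2\ge\max\{\alpha^2/2,\ \beta^2\},$$
which is (8). ■

The following lemma uses no continuity of $A$.

**Lemma 6.** Under (A1) and (A3), the sequences $(x_n)$ and $(Ax_n)$ of Algorithm 1 are bounded. For each $z\in S$ the sequence $\phi(z,x_n)$ converges, and
$$\sum_n\phi_n<\infty,\qquad\sum_nb_n^2<\infty,\qquad\sum_n\lambda_nh_{n+1}<\infty. \tag{9}$$

**Proof.** Fix $z\in S$ and put
$$R_n=\max\{1,\,2\|z\|,\,\sqrt{a_1},\dots,\sqrt{a_n}\},\qquad D=\{n\ge2:\ \lambda_{n+1}^2<\theta\lambda_n^2\}.$$

*Step 1: a bound for one iteration.* By (8), for $1\le j\le n$,
$$b_j\le R_n,\qquad\|x_j\|\le\|z\|+\sqrt{2a_j}\le2R_n,\qquad\|\xi_j\|_*\le3R_n.$$
Let $n\ge2$. Then $\lambda_n\|r_n\|_*\le\|\xi_{n-1}-\xi_n\|_*\le6R_n$. Inequality (5) with $y=x_n$ gives
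$$\langle Jx_{n+1}-Jx_n,x_{n+1}-x_n\rangle\le\lambda_n\langle Ax_n,x_n-x_{n+1}\rangle+b_nd_{n+1}. \tag{10}$$
By (6) with $y=x_{n+1}$, the right side is at most $7R_nd_{n+1}$. Lemma 3 yields
$$d_{n+1}\le7\mu R_n,\qquad\phi_{n+1}\le49\mu R_n^2. \tag{11}$$
Hence $\|x_{n+1}\|\le9\mu R_n$, and (A3) gives $e_{n+1}\le2K(10\mu R_n)^s$. Put $\gamma_n=\lambda_nR_n^{s-1}$. By (7), there is a constant $M$ such that
$$R_{n+1}^2\le(1+M\gamma_n^2)R_n^2\qquad(n\ge2). \tag{12}$$

*Step 2: indices outside $D$.* If $n\ge2$ and $n\notin D$, then $q_{n+1}^2\le1/\theta$, so (4) gives
$$2\mu b_{n+1}^2\le\tfrac\theta2\,\phi_{n+1}. \tag{13}$$
Therefore $a_{n+1}\le a_n$, $R_{n+1}=R_n$ and $\gamma_{n+1}\le\gamma_n$.

*Step 3: indices in $D$.* We claim that
$$\gamma_{n+1}^2\le\max\{\theta,\,0.98\}\,\gamma_n^2\qquad(n\in D).$$
This is clear if $s=1$ or $R_{n+1}=R_n$. Suppose that $s=2$ and $R_{n+1}>R_n$. Then $R_{n+1}^2=a_{n+1}>a_n$, so $\theta q_{n+1}>1$ by (4) and (7). Using (4), (7) and (11), we get
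$$R_{n+1}^2\le R_n^2+\tfrac{49}2\mu(\theta^2q_{n+1}^2-1)R_n^2\le98\mu^3\tau^2q_{n+1}^2R_n^2\le0.98\,q_{n+1}^2R_n^2.$$
Multiplying by $\lambda_{n+1}^2$ proves the claim.

*Step 4: summation.* Steps 2 and 3 show that $\sum_{n\in D}\gamma_n^2<\infty$. Since $R_n$ can grow only at indices in $D$, (12) shows that $(R_n)$ is bounded. So are $(x_n)$, $(Ax_n)$ and $(e_n)$.

Put $\varepsilon_n=2\mu\lambda_n^2e_{n+1}^2$ for $n\in D$ and $\varepsilon_n=0$ otherwise. The steps decrease geometrically along $D$, so $\sum\varepsilon_n<\infty$. By (7) and (13),
$$a_{n+1}+2\lambda_nh_{n+1}+\tfrac{1-\theta}2\phi_{n+1}\le a_n+\varepsilon_n\qquad(n\ge2).$$
As $a_n\ge0$, the sequence $(a_n)$ converges and the first and third series in (9) are finite. The second is finite by (13) and $\sum\varepsilon_n<\infty$. Finally, $b_n\to0$ gives $a_n-\phi(z,x_n)\to0$. ■

## 5. Convergence

The next lemma takes the place of a lower bound on the steps.

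**Lemma 7.** Under (A1)–(A3), Algorithm 1 satisfies $\liminf\|r_n\|_*=0$. If $\inf\lambda_n>0$, then $r_n\to0$.

**Proof.** Take $R\ge\sup\|x_n\|$ and write $\omega=\omega_R$, $\sigma=\sigma_R$. By Lemma 6, $d_n\to0$. Hence $e_n\to0$ and $Jx_{n+1}-Jx_n\to0$. The definition of the residual gives
$$\|r_{n+1}\|_*\le\frac{\|Jx_{n+1}-Jx_n\|_*}{\lambda_n}+q_ne_n+e_{n+1}. \tag{14}$$
If $\inf\lambda_n>0$, all three terms tend to zero.

Suppose that $\lambda_n\to0$, and let $n\ge3$. Either $q_n=1$, and then $q_ne_n=e_n$, or $\lambda_n=\tau d_n/e_n$, and then
$$q_ne_n=\frac{\lambda_{n-1}e_n^2}{\tau d_n}\le\frac{\lambda_{n-1}}\tau\cdot\frac{\omega(d_n)^2}{d_n}=O(\lambda_{n-1})$$
by the first condition in (A2). Thus $q_ne_n\to0$.

There are infinitely many $n$ with $\lambda_{n+1}<\lambda_n$. For these, $\lambda_n>\tau d_{n+1}/e_{n+1}>0$, so
$$\frac{\|Jx_{n+1}-Jx_n\|_*}{\lambda_n}\le\frac{\sigma(d_{n+1})\,\omega(d_{n+1})}{\tau d_{n+1}}.$$
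The right side tends to zero by the second condition in (A2). Hence $r_{n+1}\to0$ along these indices. ■

We also need the closing argument of [1, Theorem 1] in the following form.

**Lemma 8.** Let $A$ be continuous on the closed convex set $C$, and let $(y_n)\subset C$ be a bounded sequence with
$$\limsup_{n\to\infty}\langle Ay,y_n-y\rangle\le0\qquad\forall y\in C. \tag{15}$$
Then all its weak cluster points lie in $S$. If, moreover, $J$ is sequentially weakly continuous and $\phi(z,y_n)$ converges for each $z\in S$, then $(y_n)$ converges weakly.

**Proof.** A weak cluster point $z$ lies in $C$ and satisfies $\langle Ay,y-z\rangle\ge0$ for all $y\in C$. Take $y=z+t(v-z)$ with $v\in C$, divide by $t$ and let $t\downarrow0$. This gives $z\in S$.

Under the additional assumptions, let $z,z'$ be two weak cluster points. Convergence of $\phi(z',y_n)-\phi(z,y_n)$ implies convergence of $\langle Jy_n,z-z'\rangle$. Computing the limit along the two subsequences gives $\langle Jz-Jz',z-z'\rangle=0$, so $z=z'$. ■

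We can now state the main theorem.

**Theorem 1.** Let $E$ be 2-uniformly convex and uniformly smooth, let (A1)–(A3) hold, and let $(x_n)$ be generated by Algorithm 1. Then $(x_n)$ is bounded and $\liminf\|r_n\|_*=0$. Moreover:

**(a)** If $E$ is a Hilbert space, then $(x_n)$ converges weakly to a point of $S$.

**(b)** If $A$ is of class $(S)_+$ on $C$, in particular if $\dim E<\infty$, then $(x_n)$ converges strongly to a point of $S$.

**(c)** If $J$ is sequentially weakly continuous, and $A$ is Lipschitz on bounded subsets of $C$ or potential on $C$, then $(x_n)$ converges weakly to a point of $S$.

**(d)** If $J$ is sequentially weakly continuous, then $(\hat x_n)$ converges weakly to a point of $S$.

By Remark 1, part (c) contains [1, Theorem 1] for the full range $\tau\in(0,\frac1{2\mu})$.

**Proof.** The first assertions are in Lemmas 6 and 7. By Lemmas 6 and 8, for (a) and (c) it suffices to verify (15) for $(x_n)_{n\ge2}$.

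**(a)** Lemma 7 controls the residual only along a subsequence. To pass to the whole sequence, we compare the iterates with a proximal point trajectory, in the spirit of the asymptotic equivalence results surveyed in [22].

Identify $E^*$ with $E$, and let $T=A+N_C$, where $N_C$ is the normal cone operator. Since $A$ is monotone and continuous on the closed convex set $C$, the operator $T$ is maximal monotone [20, Theorem 3]. Its resolvents are therefore defined on all of $E$. By (6), $r_n\in Tx_n$ for $n\ge2$.

Fix $m\ge2$. Put $y_m=x_m$ and $g_m=r_m$, and for $n\ge m$ define
$$y_{n+1}=(I+\lambda_nT)^{-1}y_n,\qquad g_{n+1}=\frac{y_n-y_{n+1}}{\lambda_n}\in Ty_{n+1}.$$
Monotonicity of $T$ gives $\langle g_{n+1}-g_n,g_{n+1}\rangle\le0$. Hence $\|g_n\|\le\|r_m\|$ for all $n\ge m$.

Put $w_n=\xi_n-y_n$, so that $w_n-w_{n+1}=\lambda_n(r_{n+1}-g_{n+1})$. Monotonicity also gives
$$\langle w_n-w_{n+1},\,x_{n+1}-y_{n+1}\rangle\ge0.$$
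Now $x_{n+1}-y_{n+1}=w_{n+1}+(x_{n+1}-\xi_{n+1})$ and $\|x_{n+1}-\xi_{n+1}\|=b_{n+1}$. Therefore
$$\begin{aligned}\|w_n\|^2-\|w_{n+1}\|^2&=\|w_n-w_{n+1}\|^2+2\langle w_n-w_{n+1},w_{n+1}\rangle\\&\ge\|w_n-w_{n+1}\|^2-2b_{n+1}\|w_n-w_{n+1}\|\ \ge\ -b_{n+1}^2.\end{aligned}$$
Let $\beta_m=(\sum_{j\ge m}b_j^2)^{1/2}$. Since $\|w_m\|=b_m$, we obtain $\|w_n\|\le\beta_m$, and so $\|x_n-y_n\|\le2\beta_m$ for all $n\ge m$.

For $y\in C$ we have $Ay\in Ty$, so $\langle Ay,y_n-y\rangle\le\langle g_n,y_n-y\rangle$. Consequently
$$\limsup_{n\to\infty}\langle Ay,x_n-y\rangle\le2\beta_m\|Ay\|+\|r_m\|\Big(\sup_n\|x_n-y\|+2\beta_m\Big).$$
Let $m\to\infty$ along a subsequence with $r_m\to0$. Since $\beta_m\to0$ by (9), we obtain (15).

**(b)** Choose a subsequence with $r_{n_k}\to0$ and $x_{n_k}\rightharpoonup z$. By (6) and Lemma 8, $z\in S$. Inequality (6) with $y=z$ gives $\limsup\langle Ax_{n_k},x_{n_k}-z\rangle\le0$, so $x_{n_k}\to z$. The convergent sequence $\phi(z,x_n)$ therefore has limit zero, and Lemma 1 gives $x_n\to z$.

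**(c)** Suppose first that $A$ has Lipschitz constant $L>0$ on the bounded set $\{x_n:n\ge2\}$. Then $\lambda_n\ge\min\{\lambda_2,\tau/L\}$ for $n\ge2$. Hence $r_n\to0$, and (6) gives (15).

Suppose next that $A$ has a potential $f$, and fix $z\in S$. Then $z$ minimizes $f$ on $C$, so for $y\in C$ and $n\ge2$,
$$\langle Ay,x_n-y\rangle\le f(x_n)-f(y)\le f(x_n)-f(z)\le h_n.$$
It remains to show that $h_n\to0$. We use a crossing argument familiar from subgradient methods [23]. By (6) and Lemma 7, $\liminf h_n=0$. By (10), Lemma 3 and boundedness of $(Ax_n)$, there is $M'$ with $d_{n+1}\le M'\lambda_{n-1}$ for $n\ge2$.

Assume that $h_m\ge2\varepsilon>0$ for infinitely many $m$. For each such $m$, let $k>m$ be the first index with $h_k<\varepsilon$. By (9),
$$\|x_k-x_m\|\le M'\sum_{j=m}^{k-1}\lambda_{j-1}\le\frac{M'}\varepsilon\sum_{j\ge m}\lambda_{j-1}h_j\to0\qquad(m\to\infty).$$
But $h_m-h_k>\varepsilon$, which contradicts the uniform continuity of $x\mapsto\langle Ax,x-z\rangle$ on bounded subsets of $C$.

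**(d)** If some $r_j$ vanishes, then $\hat x_n$ is eventually constant and lies in $S$. Otherwise Lemma 7 gives $m(n)\to\infty$ and $r_{m(n)}\to0$. By (6) and Lemma 6, Lemma 8 applies to $(\hat x_n)$. ■

**Remark 2.** Part (b) needs no weak continuity of $J$. For example, let $E=L_p[0,1]$ with $3/2<p<2$, and let
$$Au=|u|^{p-2}u+Bu-g,$$
where $B:E\to E^*$ is bounded, linear and monotone and $g\in E^*$. This operator is not Lipschitz near $0$. It is monotone, grows at most linearly, and is Hölder with exponent $p-1$ on bounded sets. It is of class $(S)_+$, because its first term is a duality mapping of a uniformly convex space and $B$ is monotone. Hence Algorithm 1 converges strongly on every closed convex $C$ for which (3) is solvable.

The condition $\omega_R(t)=O(\sqrt t)$ was needed because the step may drop by an arbitrarily large factor. It disappears if the drop is limited. The rule below also measures displacement by $\phi$, as suggested in [1, Remark 4].

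**Algorithm 2.** Proceed as in Algorithm 1, with step 2 replaced by
$$\lambda_{n+1}=\begin{cases}\lambda_n,&\text{if }\ \lambda_n\|Ax_{n+1}-Ax_n\|_*\le\tau\sqrt{\mu\,\phi(x_{n+1},x_n)},\\ \lambda_n/2,&\text{otherwise.}\end{cases}$$

The point $x_{n+1}$ is kept in both cases, so an iteration still costs one projection and one value of $A$.

**Theorem 2.** Let $E$ be 2-uniformly convex and $p$-uniformly smooth, $1<p\le2$. Assume (A1), (A3) with $s=1$, and $\omega_R(t)=o(t^{2/p-1})$ as $t\downarrow0$ for every $R$. Then all conclusions of Theorem 1 hold for Algorithm 2. In particular, in a Hilbert space Algorithm 2 converges weakly to a solution whenever (A1) holds and $A$ is uniformly continuous on $C$.

**Proof.** Let $D$ now be the set of $n\ge2$ with $\lambda_{n+1}=\lambda_n/2$. Outside $D$, the test gives $2\mu b_{n+1}^2\le\frac12\theta^2\phi_{n+1}$, and hence (13). Along $D$, the numbers $\gamma_n=\lambda_n$ decrease geometrically. For $s=1$, the proof of Lemma 6 uses only these two facts and the monotonicity of the steps. So that lemma holds for Algorithm 2.

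In (14) we now have $q_n\le2$ for $n\ge2$, and $e_n\to0$. If $D$ is finite, then $r_n\to0$. If $D$ is infinite, then for $n\in D$ the failed test and Lemma 4 give
$$\frac{\|Jx_{n+1}-Jx_n\|_*}{\lambda_n}\le\frac{c\,\phi_{n+1}^{1-1/p}\ \omega_R\big(\sqrt{\mu\phi_{n+1}}\big)}{\tau\sqrt{\mu\phi_{n+1}}}.$$
This tends to zero, because $\omega_R(\sqrt{\mu t})=o(t^{1/p-1/2})$. Thus Lemma 7 holds too.

If $A$ is $L$-Lipschitz on the iterates, a halving requires $\lambda_n>\tau/L$, so $D$ is finite. The rest of the proof of Theorem 1 is unchanged. For the last assertion take $p=2$, and note that a uniformly continuous map on a convex set grows at most linearly. ■

## 6. Counterexamples

We return to Algorithm 1, with any admissible $\tau$. In particular $\tau<1/2$. The first two examples share a construction in which the iterates converge to a point that is not a solution.

Take $u,v\in E$ with $\|v\|=1$ and $\langle Jv,u\rangle=0$, and put $j(t)=\langle J(u+tv),v\rangle$. Suppose we have strictly decreasing positive sequences $(t_n)$, $(\alpha_n)$, $(\lambda_n)$, $n\ge0$, with
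$$t_0\le1,\qquad t_n\to0,\qquad\alpha_n\to\alpha_\infty\in[1,2].$$
Suppose also that $d_n=t_{n-1}-t_n$ and $e_n=\alpha_{n-1}-\alpha_n$ satisfy
$$\lambda_ne_n=\tau d_n,\qquad j(t_n)-j(t_{n+1})=\lambda_n\alpha_n-\lambda_{n-1}e_n\qquad(n\ge1). \tag{16}$$

Let $\psi:\mathbb R\to\mathbb R$ be the continuous function with $\psi(t_n)=\alpha_n$ that is affine on each $[t_n,t_{n-1}]$ and has slope $1$ outside $[0,t_0]$. Its slope on $[t_n,t_{n-1}]$ is $\tau/\lambda_n\ge\tau/\lambda_0$. Define
$$C=\{u+tv:\ |t|\le3\},\qquad Ax=\psi(\langle Jv,x\rangle)\,Jv.$$
Then $A$ is potential and strongly monotone on the compact set $C$, and $S=\{u-\alpha_\infty v\}$.

Put $x_n=u+t_nv$. By the second equation in (16), the functional in (5) vanishes on $v$, so (5) holds. The first equation is the step rule. Thus Algorithm 1 with initial data $x_0,x_1,\lambda_0,\lambda_1$ generates these sequences, and $x_n\to u\notin S$.

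By a *modulus* we mean a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$.

**Example 1** (the condition $\omega(t)=O(\sqrt t)$). Let $E\ne\{0\}$, and let $\omega$ be a modulus with $\limsup_{t\downarrow0}\omega(t)/\sqrt t=\infty$. Take $u=0$, so that $j(t)=t$. Choose $e_1,e_2,\ldots>0$ successively so that
$$e_n\le2^{-n}\tau,\qquad e_n\le2^{-n}\omega(\delta_n),\qquad\text{where }\ \delta_n=3^{-n}e_1\cdots e_{n-1}e_n^2.$$
This is possible because $e_n/\sqrt{\delta_n}$ depends only on $n$ and the earlier terms.

Put $\alpha_n=2+\sum_{k>n}e_k$ and consider the system
$$\rho_n=\frac{e_n}{\alpha_n-\rho_{n+1}e_{n+1}/\tau}\qquad(n\ge1). \tag{17}$$
For $\rho_{n+1}\in[0,1]$, the denominator lies in $[1,3]$, and the derivative of the right side in $\rho_{n+1}$ lies between $0$ and $e_n\le1/4$. So (17) is a fixed point equation for a contraction of $[0,1]^{\mathbb N}$ in the supremum metric. It has a solution, and $e_n/3\le\rho_n\le e_n$.

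Define
$$\lambda_0=1,\qquad\lambda_n=\rho_1\cdots\rho_n,\qquad d_n=\lambda_ne_n/\tau,\qquad t_n=\sum_{k>n}d_k.$$
Then $t_0\le1$, and (17) says that $d_{n+1}=\lambda_n\alpha_n-\lambda_{n-1}e_n$. Hence (16) holds.

Since $d_n\ge\delta_n$, we have $e_n\le2^{-n}\omega(d_n)$. On an interval of length $\delta$, the piece $[t_n,t_{n-1}]$ contributes to the increment of $\psi$ at most
$$e_n\min\{1,\delta/d_n\}\le2^{-n}\omega(\delta),$$
by concavity and monotonicity of $\omega$. The total increment is thus at most $\delta+\omega(\delta)$. For $\delta\le6$, concavity bounds this by a constant multiple of $\omega(\delta)$. So $\|Ax-Ay\|_*\le\mathrm{const}\cdot\omega(\|x-y\|)$ on $C$, and Algorithm 1 converges to a non-solution.

**Example 2** (the condition $\omega(t)\sigma(t)=o(t)$). Let $1<p<2$, and let $E$ be $L_p[0,1]$, $\ell_p$, or $\ell_p^N$ with $N\ge2$. Take disjointly supported unit vectors $u,v$. For $t\ge0$,
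$$j(t)=(1+t^p)^{2/p-1}t^{p-1}\ge t^{p-1},$$
and $j$ is continuous and strictly increasing. For $\varepsilon\in(0,1)$ put
$$c_n=\varepsilon8^{-n},\qquad t_n=j^{-1}(c_n),\qquad\eta_n=\frac{t_{n-1}-t_n}{c_n}.$$
Since $t_n\le c_n^{1/(p-1)}$, we have $t_0\le1$ and $\eta_n\le8c_{n-1}^{(2-p)/(p-1)}$. Fix $\varepsilon$ so small that $\sum_{n\ge1}\eta_n\le1/36$.

Start with $\alpha_0=2$ and $l_0=1$. Given $\alpha_{n-1}\in[1,2]$ and $l_{n-1}\in[\frac14,1]$, consider the equation
$$l\,\alpha_{n-1}-\tau\eta_n\Big(1+\frac{8l_{n-1}}l\Big)=\frac78. \tag{18}$$
Its left side is at most $\frac12$ at $l=\frac14$, and at least $1-\frac92\eta_n\ge\frac78$ at $l=1$. So it has a root $l_n\in[\frac14,1]$. Put
$$e_n=\tau\eta_n/l_n,\qquad\alpha_n=\alpha_{n-1}-e_n.$$
As $e_k\le2\eta_k$ for $k\le n$, we have $\alpha_n\ge2-\frac1{18}$, and the induction continues.

The steps $\lambda_n=l_nc_n$ decrease strictly, because $\lambda_n\le c_{n-1}/8<\lambda_{n-1}$. The first equation in (16) holds by the definition of $e_n$. The second is (18) multiplied by $c_n$.

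At a point $t\in(t_n,t_{n-1})$, the slope of $\psi$ is
$$\frac\tau{\lambda_n}\le\frac2{c_n}=\frac{16}{j(t_{n-1})}\le16\,t^{1-p}.$$
Hence the increment of $\psi$ on an interval of length $\delta$ is at most $\delta+\frac{16}{2-p}\delta^{2-p}$. So $A$ is Hölder on $C$ with exponent $2-p$, and Algorithm 1 converges to a non-solution.

Here $\omega_R(t)\sigma_R(t)=O(t)$, and for $p\le3/2$ also $\omega_R(t)=O(\sqrt t)$. Thus $o(t)$ cannot be replaced by $O(t)$ in (A2).

**Example 3** (growth faster than quadratic). Let $E=C=\mathbb R$, $s>2$ and $Ax=|x|^{s-1}x$. Conditions (A1) and (A2) hold. Choose $B>1$ with $\tau B^{s-1}\ge B+1$, and start from $x_0=1$, $x_1=-B$, $\lambda_0=\lambda_1=\tau$. We claim that for all $n\ge1$,
$$x_nx_{n-1}<0,\qquad|x_n|\ge B|x_{n-1}|,\qquad\lambda_k\ge\tau|x_k|^{1-s}\quad(k=n-1,\,n).$$
This holds for $n=1$. Assume it for $n$, and by symmetry let $x_n>0$. Then
$$x_{n+1}\le x_n-\lambda_{n-1}x_n^s\le(1-\tau B^{s-1})x_n\le-Bx_n.$$
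Furthermore,
$$\frac{e_{n+1}}{d_{n+1}}=\frac{|x_{n+1}|^s+|x_n|^s}{|x_{n+1}|+|x_n|}\le|x_{n+1}|^{s-1},$$
so $\lambda_{n+1}\ge\tau|x_{n+1}|^{1-s}$. This proves the claim, and $|x_n|\to\infty$. Hence no exponent $s>2$ is admissible in (A3), however small $\tau$ is.

Say that Algorithm 1 *solves* a class of problems if, for every problem in the class satisfying (A1) and all initial data, $(x_n)$ converges weakly to a point of $S$.

**Theorem 3.** Fix $\tau\in(0,\frac1{2\mu})$.

**(a)** Let $E\ne\{0\}$ be a Hilbert space and $\omega$ a modulus. Algorithm 1 solves the class of problems with $\|Ax-Ay\|\le\mathrm{const}\cdot\omega(\|x-y\|)$ on $C$ if and only if $\omega(t)=O(\sqrt t)$ as $t\downarrow0$.

**(b)** Let $E=\ell_p^N$ with $1<p\le2$ and $2\le N<\infty$, and let $0<\nu\le1$. Algorithm 1 solves the class of problems with $A$ Hölder of exponent $\nu$ on $C$ if and only if $\nu\ge1/2$ and $\nu>2-p$.

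**Proof.** Operators in both classes grow at most linearly. Sufficiency follows from Remark 1 and Theorem 1(a), (b). Necessity in (a), and necessity of $\nu\ge1/2$ in (b), follow from Example 1. If $\nu\le2-p$, then $p<2$, and the operator of Example 2 is Hölder of exponent $\nu$ on its bounded feasible set. ■

## 7. Conclusions

For solvable monotone problems, the adaptive algorithm of [1] converges under weaker conditions than Lipschitz continuity. It handles Hölder exponents $\nu\ge1/2$ in Hilbert spaces, and exponents with $\nu\ge1/2$ and $\nu>2-p$ in $\ell_p^N$, $1<p\le2$. Outside these ranges it can converge to a non-solution, even for a strongly monotone operator on a segment. For operators of at most linear growth, limiting each reduction of the step to a halving removes the restriction $\nu\ge1/2$.

Two questions are not settled here. The first is whether the whole sequence converges in Theorem 1(d) when $E$ is not a Hilbert space and $A$ is neither potential, nor of class $(S)_+$, nor Lipschitz on bounded sets. The proximal comparison in part (a) uses the inner product. The second is whether quadratic growth is admissible for every $\tau<\frac1{2\mu}$.
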